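# Variable Fusion for Spectral Covariates: Exact Bayes Factor Exponents, the Failure of Nonlocal Slabs, and a Repulsive Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable fusion gives a common regression coefficient to neighboring covariates, such as the channels of a spectrum. When the number $p$ of covariates is fixed, a nonlocal slab improves the Bayes factor for $r$ redundant jumps from $n^{-r/2}$ to $n^{-3r/2}$. We study what happens when $p$ grows. The covariates are channels of a Gaussian curve with a Matérn-type or rapidly decaying spectral density, and the true coefficient is a fixed, nonconstant step function with nonzero levels. All rates hold for fixed $r$ and up to logarithmic factors.

For uniformly distributed jump locations, we obtain the exact rate once $p$ exceeds a threshold, which is $n^{1/4}$ for smooth curves. Beyond it, local and nonlocal slabs with exponential tails have the same rate, and the exponent of the threshold is sharp. For rapidly decaying spectral densities and $p\ge\sqrt n$, one redundant jump costs only $n^{-1/4}$, and the exponent grows like $\sqrt{r/2}$. We then multiply the fusion-pMOM prior by the fifth power of all pairwise distances between block boundaries. This restores $n^{-3r/2}$ however fast $p$ grows, and for smooth curves no smaller power does so.

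## 1 Introduction

In spectroscopy and related fields, the covariates of a regression are measurements of one curve at many nearby positions. Neighboring covariates carry almost the same information, so it is natural to let them share a coefficient. This is variable fusion (Land and Friedman, 1996). The fused lasso (Tibshirani et al., 2005) implements it with a penalty, and Grollemund et al. (2019) implement it with a prior on step functions.

A Bayesian treatment must decide how many jumps the coefficient has. Under ordinary priors, evidence against an unnecessary parameter accumulates slowly. Nonlocal priors speed it up by vanishing where the parameter is zero (Johnson and Rossell, 2010; Rossell and Telesca, 2017). They have also been used for level shifts in directly observed series (Konrad et al., 2026).

Miyake, Okazaki and Kawano (2026) brought this idea to fusion. Their fusion-pMOM slab vanishes when adjacent coefficients coincide. For fixed $p$, they obtained a Bayes factor of order $n^{-3r/2}$ for $r$ redundant parameters, and they left growing $p$ open. Their application has 300 strongly correlated wavelengths and 39 training samples. It is therefore important to know whether the gain survives when a curve is finely sampled.

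In this study, we show that it does not. A jump can be redundant because it is small, and a nonlocal slab penalizes this. Several large jumps can also crowd together and imitate a single true jump. The slab does not penalize such a collision, and collisions dominate the marginal likelihood.

The closest earlier results concern singular models. For analytic models, marginal likelihoods are governed by learning coefficients (Watanabe, 2009). Our exponent for infinitely smooth curves has the same form as the one that Aoyagi (2010) derived for univariate normal mixtures with positive priors. That theory does not cover curves of finite smoothness or grids that change with $n$, and we use a direct volume argument instead.

The competition between vanishing and merging components was identified for mixtures by Rousseau and Mengersen (2011). Pairwise repulsion was proposed there by Petralia et al. (2012) and Fúquene et al. (2019). Our tools also have precedents in moment determinants (Lindsay, 1989), Newton interpolation (Wu and Yang, 2020), and clustered Vandermonde matrices (Batenkov et al., 2021).

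Under the conditions of Section 4, and up to logarithmic factors, our contributions are the following.

1. For uniform jump locations, we determine the Bayes factor for every fixed number of redundant jumps and every degree of smoothness, once $p$ exceeds an explicit power of $n$. The rate does not depend on the slab, and this power is sharp.
2. We find the exact strength of repulsion that restores the fixed-$p$ rate for all such curves. Polynomial repulsion between neighboring jumps alone is not enough.
3. We obtain the consequences for coefficient estimation. For infinitely smooth curves, $p\ge\sqrt n$ and $r$ surplus jumps, uniform locations can slow the posterior to about $n^{-1/\sqrt{8r}}$. Sufficient repulsion gives $n^{-1/2}$.

Section 2 introduces the model and the slabs, and Section 3 defines the repulsive prior. Section 4 states the results, Section 5 describes posterior sampling, and Section 6 concludes. The proofs are in the appendices.

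## 2 Preliminaries

### 2.1 Model Setting and Notation

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with
$$
y_i=\int_0^1x_i(t)\beta(t)\,dt+e_i,\qquad e_i\sim \mathrm N(0,\sigma^2).
$$
Here $x_i$ is a centered Gaussian process independent of $e_i$. Put $\|\beta\|_x^2=\mathrm E(\int x_1\beta)^2$.

The $p$ covariates are the integrals of $x_i$ over $p$ equal bins. A coefficient vector is thus a step function with jumps in $G_p=\{1/p,\dots,(p-1)/p\}$. On this scale, refining the grid changes neither $\beta$ nor the signal-to-noise ratio. All slabs are placed on this scale. We allow $p$ to depend on $n$, and we allow $p=\infty$ with $G_\infty=(0,1)$.

A coefficient with $K$ jumps has *nodes* $t_1<\dots<t_K$ in $G_p$ and *levels* $\theta=(\theta_0,\dots,\theta_K)$. With $t_0=0$ and $t_{K+1}=1$, it equals $\theta_j$ on $(t_j,t_{j+1}]$. Extending it by zero, its derivative is the measure
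$$
\mu=\sum_{j=0}^{K+1}a_j\delta_{t_j},\qquad a_j=\theta_j-\theta_{j-1},\qquad \theta_{-1}=\theta_{K+1}=0 .
$$
The jump sizes are $a_1,\dots,a_K$. Stars denote true values.

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $p$. We write $A_n\preceq B_n$ if $A_n/B_n=O_p((\log n)^C)$ for some $C$, and $A_n\doteq B_n$ if this holds in both directions.

### 2.2 Local and Nonlocal Slabs for Variable Fusion

Given $K$ and $\sigma$, the levels have density $\sigma^{-K-1}f_K(\theta/\sigma)$, where $f_K$ does not depend on $n$, $p$ or the nodes.

- The slab is *admissible* if $f_K$ is continuous, is at most $Ce^{-c|\theta|}$, and is positive whenever all levels and all jump sizes are nonzero.
- It has *order* $q\ge0$ if $f_K(\theta)=\tilde f_K(\theta)\prod_{j=1}^K|a_j|^q$, where $\tilde f_K$ is continuous, is at most $Ce^{-c|\theta|}$, and is positive whenever all levels are nonzero.

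A slab of order $q$ is admissible. Normal and Laplace slabs have order 0. The fusion-pMOM slab of Miyake et al. (2026),
$$
f_K(\theta)\propto\prod_{j=0}^K\theta_j^2\prod_{j=1}^Ka_j^2\;e^{-|\theta|^2/2},
$$
has order 2. An admissible slab may also vanish faster than every power, for example through factors $e^{-1/a_j^2}$.

The prior of $\sigma$ has a positive continuous density, and $P(\sigma\notin[1/M,M])\lesssim M^{-c}$ for some $c>0$. An inverse gamma prior on $\sigma^2$ qualifies.

Let $m_K$ be the marginal likelihood of the class of models with $K$ jumps, averaged over nodes, levels and $\sigma$. If the true coefficient has $k$ jumps, we study
$$
\mathrm{BF}_r=m_{k+r}/m_k,\qquad r\ge1 .
$$
These classes involve fusion only. Spikes that set a level to zero appear only in Corollary 1.

## 3 Proposed Method

### 3.1 Colliding Jumps

A prior that treats all models of the same size equally makes the nodes uniform on the increasing $K$-tuples in $G_p$. We call this the *uniform location prior*.

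To see its weakness, replace a jump of size $a$ at $t^*$ by two jumps of size $a/2$ at $t^*\pm h$. For smooth curves the regression function changes by $O(h^2)$. The data cannot detect this when $h\le n^{-1/4}$, although both new jumps are far from zero. The new model does not contain the true one, so a fixed-$p$ analysis discards it as exponentially unlikely.

### 3.2 A Repulsive Prior on the Model Space

For $\gamma\ge0$, we give the nodes the prior
$$
\pi(t_1,\dots,t_K)\propto\Delta(t)^\gamma,\qquad \Delta(t)=\prod_{0\le i<j\le K+1}(t_j-t_i). \tag{3.1}
$$
The case $\gamma=0$ is the uniform location prior. The motivation is the classical identity
$$
\det\Big(\int t^{\,i+j+1}(1-t)\,d\mu\Big)_{0\le i,j<K}
=\prod_{j=1}^Ka_jt_j(1-t_j)\prod_{1\le i<j\le K}(t_j-t_i)^2 . \tag{3.2}
$$
The left side depends on moments that the data estimate well, and it vanishes exactly when $\beta$ has fewer than $K$ jumps. A nonlocal slab uses only the factor $\prod a_j$ on the right. The prior (3.1) supplies the other factors.

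## 4 Theoretical Properties

Throughout, $K$ and $r$ are fixed, and $p$ exceeds a constant that depends only on $\beta^*$ and $K$. We impose two conditions.

**A.** For step functions, $\|\beta\|_x^2\asymp\int|\hat\beta(\omega)|^2S(\omega)\,d\omega$, where $\hat\beta$ is the Fourier transform and one of the following holds.

- $S(\omega)=(1+|\omega|)^{1-2\alpha}$ for some $\alpha>1$.
- $S\ge0$ is continuous, is not identically zero, and decays faster than every power. We then put $\alpha=\infty$.

**B.** The values $\beta^*$ and $\sigma^*$ are fixed. The function $\beta^*$ has $k\ge1$ jumps, all in $G_p$, and its levels are nonzero.

A Matérn process of smoothness $\nu>0$ satisfies Condition A with $\alpha=\nu+1$. The Ornstein–Uhlenbeck process has $\alpha=3/2$, and the squared exponential covariance has $\alpha=\infty$.

Define
$$
\varphi_r(u)=ru+\sum_{m\ge2}(1-mu)_+,\qquad
\lambda_\alpha(r)=\frac12\min_{1/\alpha\le u\le1}\varphi_r(u),\qquad
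\kappa_0=\frac1{2\min(\alpha,2)} .
$$

We first consider uniform locations.

**Theorem 1 (Rate of the Bayes factor).** *Assume Conditions A and B and the uniform location prior.*

*(i) Let $p\ge n^\kappa$ for some $\kappa>\kappa_0$. Then, for every admissible slab and every $r\ge1$,*
$$
\mathrm{BF}_r\doteq n^{-\lambda_\alpha(r)}\min(1,\,p/\sqrt n).
$$

*(ii) Let $p\le n^\kappa$ for some $\kappa<\kappa_0$. Then, for every slab of order $q$,*
$$
\mathrm{BF}_1\doteq n^{-1/2}(p/\sqrt n)^q .
$$

Thus a nonlocal slab improves the exponent below $p=n^{\kappa_0}$ and has no effect on it above. The change is discontinuous. For the fusion-pMOM slab and $\alpha\ge2$, the rate of $\mathrm{BF}_1$ is $n^{-3/2}$ at fixed $p$ and approaches $n^{-1}$ just below $p=n^{1/4}$. It then jumps to $n^{-1/2}$, and it equals $n^{-1/4}$ from $p=\sqrt n$ onward.

For $\alpha\le2$, we have $\lambda_\alpha(r)=r/(2\alpha)$. For $\alpha=\infty$, let $d_r$ be the least positive integer $d$ with $d(d+1)/2\ge r+1$. The slope of $\varphi_r$ on $(1/(d+1),1/d)$ is $r+1-d(d+1)/2$, so $u=1/d_r$ is a minimizer and
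$$
\lambda_\infty(r)=\frac{r+1}{2d_r}+\frac{d_r-3}{4}\sim\sqrt{r/2}\qquad(r\to\infty).
$$

Table 1 lists some values. For infinitely smooth curves, nine redundant jumps receive the penalty that one receives at fixed $p$.

**Table 1.** The exponent $\lambda$ in $\mathrm{BF}_r\doteq n^{-\lambda}$ for the fusion-pMOM slab with uniform locations.

| $r$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| fixed $p$ | 3/2 | 3 | 9/2 | 15/2 | 27/2 |
| $p\ge\sqrt n$, $\alpha=3/2$ | 1/3 | 2/3 | 1 | 5/3 | 3 |
| $p\ge\sqrt n$, $\alpha=5/2$ | 1/4 | 1/2 | 7/10 | 11/10 | 19/10 |
| $p\ge\sqrt n$, $\alpha=\infty$ | 1/4 | 1/2 | 2/3 | 1 | 3/2 |

Miyake et al. (2026) give equal prior probability to all selection-and-fusion models. Collisions then destroy consistency.

**Corollary 1 (Equal weights on all models).** *Assume Conditions A and B, and use an admissible slab in the models that involve fusion only. Give equal prior probability to all selection-and-fusion models. If $n^\kappa\le p<\infty$ for some $\kappa>1/(2\alpha)$, the posterior probability of the true model tends to zero in probability.*

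For $\alpha=\infty$, any polynomial growth of $p$ is enough for this failure.

A common way to discourage short blocks is a Dirichlet prior on the spacings, as in Green (1995). The next result shows that this leaves the square-root growth in place.

**Proposition 1 (Repulsion between neighbors).** *Assume Conditions A and B with $\alpha=\infty$, an admissible slab, and $p\ge\sqrt n$. Let the location prior be proportional to $\prod_{j=0}^K(t_{j+1}-t_j)^b$ with $b\ge0$. Then, for $r\ge2(b+1)$,*
$$
\mathrm{BF}_r\succeq n^{-\sqrt{(b+1)r/2}} .
$$

Repulsion between all pairs, in contrast, gives an exponent that is linear in $r$.

**Theorem 2 (Rate under the repulsive prior).** *Assume Conditions A and B, a slab of order $q$, and the prior (3.1).*

*(i) If $\gamma\ge2q+1$, then for every $\alpha$ and every sequence of values of $p$,*
$$
\mathrm{BF}_r\doteq n^{-(q+1)r/2}.
$$

*(ii) If $0\le\gamma<2q+1$, $\alpha\ge r+1$ and $p\ge\sqrt n$, then*
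$$
\mathrm{BF}_r\succeq n^{-(\gamma+1)r/4}.
$$
*If in addition $\gamma\ge1$, then $\succeq$ can be replaced by $\doteq$.*

For the fusion-pMOM slab the critical power is therefore $\gamma=5$. This choice requires no knowledge of the covariance, the smoothness or the separation of the true jumps.

These results transfer to model averaging. Put a fixed positive prior on $K\le K_{\max}$, where $K_{\max}>k$. The classes with $K<k$ are negligible at every polynomial order (Appendix D.1). For the fusion-pMOM slab with $\alpha\ge2$ and $p\ge\sqrt n$, the posterior probability of $K\ne k$ is then $\doteq n^{-1/4}$ if $\gamma=0$ and $\doteq n^{-3/2}$ if $\gamma\ge5$.

Finally, we consider the coefficients themselves when the model has more jumps than necessary.

**Theorem 3 (Estimation with surplus jumps).** *Assume Conditions A and B, and consider the posterior given $K=k+r$.*

*(i) Let $\alpha=\infty$, $p\ge\sqrt n$ and $\gamma=0$, and let the slab be admissible. Suppose that $r+1<d_r(d_r+1)/2$. For $\delta>0$, put*
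$$
I_n=\big[\,n^{-1/(2d_r)-\delta},\;n^{-1/(2d_r)+\delta}\,\big].
$$
*Consider the event that $\|\beta-\beta^*\|_{L^1}\in I_n$ and that $r+1$ nodes lie at distances in $I_n$ from one and the same true jump. Its posterior probability tends to one in probability.*

*(ii) Let the slab have order $q$, and let $\gamma>2q+1$. For every $\alpha$ there is a constant $C$ such that, for every sequence of values of $p$, the posterior probability of*
$$
\|\beta-\beta^*\|_{L^1}\le n^{-1/2}(\log n)^C
$$
*tends to one in probability.*

The restriction on $r$ in part (i) excludes only the cases where $r+1$ is a triangular number. In those cases $\varphi_r$ has an interval of minimizers.

## 5 Computational Algorithm

The prior (3.1) involves only the nodes. The marginal likelihood $m(y\mid t)$ of a single model, and the sampling of its levels and variance, are therefore as in Miyake et al. (2026).

Let $\pi_K$ be the prior probability of $K$ jumps, and let $D_K=\sum_t\Delta(t)^\gamma$. For a grid point $s\notin t$, the Gibbs odds of a jump at $s$ against no jump are
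$$
\frac{m(y\mid t\cup\{s\})}{m(y\mid t)}\cdot\frac{\pi_{K+1}D_K}{\pi_KD_{K+1}}\cdot\prod_{j=0}^{K+1}|s-t_j|^\gamma .
$$
The last factor takes $O(K)$ operations. By Selberg's integral (Forrester and Warnaar, 2008), as $p\to\infty$,
$$
\frac{D_K}{p^K}\to\frac1{K!}\prod_{j=0}^{K-1}
\frac{\Gamma(\gamma+1+j\gamma/2)^2\,\Gamma(1+(j+1)\gamma/2)}{\Gamma(2\gamma+2+(K+j-1)\gamma/2)\,\Gamma(1+\gamma/2)} .
$$
Using this limit in place of $D_K/p^K$ changes $\pi_K$ by a bounded factor and leaves all the rates above unchanged.

## 6 Conclusion

We determined the exponents of Bayes factors for redundant jumps when the covariates are channels of a Gaussian curve. On a fine grid, colliding jumps set the rate and a nonlocal slab does not improve it. Pairwise repulsion of power $2q+1$ restores the rate that a slab of order $q$ has at fixed $p$.

The results concern fixed numbers of jumps and slabs that do not change with $n$, and they do not identify the logarithmic factors. We have not proved exact exponents in the presence of selection spikes, or a converse to Corollary 1. Finite-sample performance also remains to be examined.

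## Appendix A: Reduction to Prior Volumes

Let $\Pi_K$ be the prior given $K$, and let $\ell_i(\beta,\sigma)$ be the likelihood ratio of observation $i$ against the truth. Put
$$
Z_K(D)=\int_D\prod_{i=1}^n\ell_i\,d\Pi_K ,
$$
and write $Z_K$ when $D$ is the whole space. Then $\mathrm{BF}_r=Z_{k+r}/Z_k$. Define
$$
B(\varepsilon)=\{\|\beta-\beta^*\|_x\le\varepsilon,\ |\sigma-\sigma^*|\le\varepsilon\},\qquad
V_K(\varepsilon)=\Pi_K(B(\varepsilon)),\qquad \bar\varepsilon=\max(\varepsilon,1/p).
$$

Implied constants do not depend on $\varepsilon$, which is taken small. We use two facts repeatedly. Since $S$ is integrable, $\|\beta\|_x\lesssim\|\beta\|_{L^1}$. Also, relative to the uniform location prior, the normalizing constants of the other location priors are $\asymp1$.

The next lemma uses standard arguments of Ghosal et al. (2000) and Walker (2004).

**Lemma 1.** *For any location prior and any admissible slab, the following hold.*

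*(a) $V_K(n^{-1/2})/Z_K=O_p(1)$.*

*(b) For every $A>0$ there is a constant $C$ such that, with $\varepsilon_n=C\sqrt{\log n/n}$ and for any nonrandom sets $D_n$,*
$$
Z_K(D_n)=O_p\big(\Pi_K(D_n\cap B(\varepsilon_n))+n^{-A}\big).
$$

*Proof.* (a) Let $\bar\Pi$ be $\Pi_K$ conditioned on $B(n^{-1/2})$. By Jensen's inequality,
$$
\log\frac{Z_K}{V_K(n^{-1/2})}\ge\sum_i\int\log\ell_i\,d\bar\Pi .
$$
On $B(\varepsilon)$, both the mean and the second moment of $\log\ell_i$ are $O(\varepsilon^2)$. The sum therefore has bounded mean and variance.

(b) A Gaussian integral shows that the Hellinger distance $H$ between the laws of one observation satisfies
$$
1-\frac{H^2}2=\Big(1+\frac{(\sigma-\sigma')^2+\|\beta-\beta'\|_x^2/2}{2\sigma\sigma'}\Big)^{-1/2}. \tag{A.1}
$$
For large $C_0$, the set $\mathcal S=\{|\theta|\le n^{C_0},\ n^{-C_0}\le\sigma\le n^{C_0}\}$ has $\Pi_K(\mathcal S^c)\le n^{-A}$. By (A.1), $\mathcal S$ can be split into at most $n^{C_1}$ pieces of Hellinger diameter at most $1/n$, uniformly in $p$.

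Let $\rho^2=C_2\log n/n$. By (A.1), the parameters within Hellinger distance $\rho$ of the truth lie in $B(C\rho)$. Since $\mathrm EZ_K(D)=\Pi_K(D)$, Markov's inequality handles these parameters and $\mathcal S^c$.

Each remaining piece $D$ lies in a Hellinger ball at distance at least $\rho/2$ from the truth. The ball is convex, so it contains every predictive density formed from the prior restricted to $D$. Conditioning on one observation at a time gives
$$
\mathrm EZ_K(D)^{1/2}\le(1-\rho^2/8)^n\le n^{-C_2/8}.
$$
Summing over the pieces and taking $C_2$ large shows that they contribute $O_p(n^{-A})$. ∎

It therefore suffices to determine $V_K(\varepsilon)$ up to powers of $\log(1/\varepsilon)$, for $\varepsilon$ within a logarithmic factor of $n^{-1/2}$.

## Appendix B: Norms of Measures with Few Atoms

For a finite signed measure $\eta$ on $[0,1]$, put
$$
\|\eta\|_*^2=\int|\hat\eta(\omega)|^2\frac{S(\omega)}{1+\omega^2}\,d\omega .
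$$
Since $|\hat\mu(\omega)|=|\omega||\hat\beta(\omega)|$, we have $\|\mu-\mu^*\|_*\lesssim\varepsilon$ on $B(\varepsilon)$.

**Lemma 2.** *Let $\eta$ have at most $M$ atoms. Uniformly in their positions:*

*(a) $|\int\psi\,d\eta|\lesssim\|\psi\|_{C^M[0,1]}\|\eta\|_*$ for smooth $\psi$.*

*(b) $\|\chi\eta\|_*\lesssim\|\eta\|_*$ for each fixed smooth, compactly supported $\chi$.*

*(c) If $\alpha<\infty$ and an atom $s$ is at distance at least $g\in(0,1]$ from the others, then $|\eta(\{s\})|\lesssim g^{-\alpha}\|\eta\|_*$.*

*Proof.* (a) Write $\eta=\sum_{m=1}^Mc_m[s_1,\dots,s_m]$, where the brackets denote divided differences. The Hermite–Genocchi formula gives $|\int\psi\,d\eta|\lesssim|c|\,\|\psi\|_{C^M}$, so it suffices to show $|c|\lesssim\|\eta\|_*$.

Choose a compact interval $I$ of positive length on which $S>0$. The function
$$
(s,c)\mapsto\int_I\Big|\sum_mc_m[s_1,\dots,s_m]e^{\mathrm i\omega\,\cdot}\Big|^2d\omega
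$$
is continuous on $[0,1]^M\times\{|c|=1\}$, including at coincident points. If it vanished, the entire function inside the modulus would vanish identically, and the functional would annihilate all polynomials. But if $m$ is the first index with $c_m\ne0$, the functional maps $t^{m-1}$ to $c_m$. By compactness the function has a positive minimum.

(b) For $\alpha=\infty$, apply (a) to $\psi=\chi e^{\mathrm i\omega\cdot}$ and integrate over $\omega$. For $\alpha<\infty$, the norm is equivalent to that of the Sobolev space $H^{-\alpha-1/2}(\mathbb R)$, on which multiplication by $\chi$ is bounded.

(c) A smooth bump of height one and width $g$ has $H^{\alpha+1/2}$ norm $O(g^{-\alpha})$. The claim follows by duality. ∎

**Lemma 3.** *Let $s_0<\dots<s_N$ lie in $[0,1]$, and let $g_1\ge\dots\ge g_N$ be the gaps between consecutive points, in decreasing order. Then*
$$
\operatorname{vol}\Big\{w\in[-1,1]^{N+1}:\Big\|\sum_jw_j\delta_{s_j}\Big\|_*\le\varepsilon\Big\}
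\lesssim\varepsilon\prod_{m=1}^N\min\Big(1,\frac{\varepsilon}{g_1\cdots g_m},\frac{\varepsilon}{g_m^\alpha}\Big).
$$
*The last entry of the minimum is omitted when $\alpha=\infty$.*

*Proof.* Cut the points at the $m$ largest gaps, and choose one point from each of the $m+1$ parts. Each chosen point is at distance at least $g_m$ from the others. The product of its distances to them is at least $g_1\cdots g_m$, because each other part is bounded, on the side facing that point, by a different cut.

Let $\eta=\sum w_j\delta_{s_j}$ be supported on the chosen points. Lemma 2(c), and Lemma 2(a) applied to the Lagrange polynomials, give
$$
\|\eta\|_*\gtrsim\max(g_1\cdots g_m,\,g_m^\alpha)\,|w| .
$$
By the Courant–Fischer theorem, the $(m+1)$th largest eigenvalue of the quadratic form $w\mapsto\|\sum w_j\delta_{s_j}\|_*^2$ is at least a constant times the square of this maximum. The largest eigenvalue is $\gtrsim1$. Enclosing the set in a box along the eigenvectors completes the proof. ∎

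## Appendix C: Lower Bounds on the Prior Volume

**Lemma 4 (Small jumps).** *Under (3.1) with any $\gamma\ge0$ and a slab of order $q$,*
$$
V_{k+r}(\varepsilon)\gtrsim\varepsilon^{k+2+(q+1)r}\,\bar\varepsilon^{\,k}.
$$
*For $r=0$ this holds for every admissible slab.*

*Proof.* Place one node within $\varepsilon$ of each true jump. Place the other $r$ nodes in fixed intervals that are separated from each other, from the true jumps and from the endpoints. Since the true jumps lie on the grid, this has probability $\gtrsim\bar\varepsilon^{\,k}$.

Take $\sigma$, $a_0$ and the $k$ main jump sizes within $\varepsilon$ of their true values, and take the other jump sizes in $[\varepsilon/2,\varepsilon]$. This set has Lebesgue measure $\asymp\varepsilon^{k+r+2}$, and the prior density on it is $\gtrsim\varepsilon^{qr}$. Finally, $\|\beta-\beta^*\|_{L^1}\lesssim\varepsilon$. Rescaling $\varepsilon$ by a constant proves the claim. ∎

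**Lemma 5 (Colliding jumps).** *Fix $r\ge1$ and $u$ with $\max\{1/\alpha,1/(r+1)\}\le u\le1$. Put $h=\varepsilon^u$, and suppose that $ph\to\infty$. For uniform locations and any admissible slab,*
$$
V_{k+r}\big(C\varepsilon\sqrt{\log(1/\varepsilon)}\big)\gtrsim\varepsilon^{k+3+\varphi_r(u)}\,\bar\varepsilon^{\,k-1}. \tag{C.1}
$$
*Under (3.1) the right side is multiplied by $h^{\gamma r(r+1)/2}$. Under the prior of Proposition 1 it is multiplied by $h^{br}$.*

*Proof.* Put $N=r+1$. We replace the first true jump, of size $a_1^*$ at $t_1^*$, by $N$ jumps at $t_1^*+hz_j$, where $0<z_1<\dots<z_N$.

*Choice of the cluster.* For jump sizes $w_1,\dots,w_N$, define
$$
\xi_m=\sum_jw_jz_j^m-a_1^*\mathbf 1_{\{m=0\}},\qquad 0\le m<N.
$$
The solution of $\xi=0$ is $w_j=a_1^*\prod_{i\ne j}z_i/(z_i-z_j)$, and each of these values is nonzero. For $j<N$, the intermediate level $\theta_0^*+w_1+\dots+w_j$ is a rational function of $z$ with a pole at $z_j=z_{j+1}$. It is therefore not identically zero.

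Hence there is a small fixed box of vectors $z$ on which all sizes and levels are bounded and bounded away from zero. For $z$ in this box, allow
$$
|\xi_m|\le c_0\min(1,\varepsilon h^{-m}),\qquad 0\le m<N,
$$
with $c_0$ small. Take the other $k-1$ nodes, their jump sizes, $a_0$ and $\sigma$ within $\varepsilon$ of their true values.

*Prior mass.* The slab density is bounded below on this set, and the map $w\mapsto\xi$ has determinant $\asymp1$. The prior mass is at least a constant times
$$
\bar\varepsilon^{\,k-1}\,h^{N}\,\varepsilon^{k+1}\prod_{m=0}^{N-1}\min(1,\varepsilon h^{-m}). \tag{C.2}
$$
Since $Nu\ge1$, this equals the right side of (C.1). Distances within the cluster are $\asymp h$ and all other distances are $\asymp1$, which gives the factors for the other two priors.

*Distance from the truth.* Put $d=1/u$, so that $1\le d\le\min(\alpha,N)$ and $h^d=\varepsilon$. For $|\omega|\le1/h$ with $|\operatorname{Im}\omega|\le1$, Taylor's theorem bounds the contribution of the cluster to $|\hat\mu-\hat\mu^*|$ by a constant times
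$$
\sum_{m<N}|\omega h|^m\min(1,\varepsilon h^{-m})+|\omega h|^N\lesssim\varepsilon(1+|\omega|)^d .
$$
The other atoms contribute $O(\varepsilon(1+|\omega|))$. The difference $\hat\mu-\hat\mu^*$ vanishes at zero, so by the Schwarz lemma it is $O(\varepsilon|\omega|)$ for $|\omega|\le1$. It is also bounded on the real line. Therefore
$$
\|\beta-\beta^*\|_x^2\lesssim\varepsilon^2+\varepsilon^2\int_{1\le|\omega|\le1/h}|\omega|^{2d-2}S\,d\omega+\int_{|\omega|>1/h}\omega^{-2}S\,d\omega\lesssim\varepsilon^2\log(1/\varepsilon),
$$
where the last step uses $d\le\alpha$. ∎

## Appendix D: Proofs of the Theoretical Properties

Put $c(r)=2\lambda_\alpha(r)$ for real $r\ge0$. As a minimum of affine functions, $c$ is concave. It is nondecreasing, with $c(0)=0$ and $c(1)=2\kappa_0<1$. In particular, $c$ is subadditive.

For $0\le u_1\le\dots\le u_N\le1$, put $U_m=u_1+\dots+u_m$ and
$$
F_N(u)=1+\sum_{m=1}^N\big[u_m+(1-\min\{U_m,\alpha u_m\})_+\big].
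$$
When $\alpha=\infty$, the minimum is read as $U_m$. Note that $F_0=1$. The next lemma shows that a cluster gains nothing from having gaps of different orders.

**Lemma 6.** *For $N\ge1$, $F_N(u)\ge2+c(N-1)$.*

*Proof.* First let $\alpha<\infty$, and replace each $u_m$ by $\max(u_m,1/\alpha)$. We claim that no bracket increases. This is clear if $u_m\ge1/\alpha$. Otherwise the new bracket is $1/\alpha+(1-m/\alpha)_+$, and there are two cases.

- If $m\ge\alpha$, the old bracket is at least $u_m+1-\alpha u_m\ge1/\alpha$.
- If $m<\alpha$, the old bracket is at least $1-U_{m-1}\ge1-(m-1)/\alpha$.

We may therefore assume, for every $\alpha$, that $\bar u=U_N/N\ge1/\alpha$. Since the $u_m$ are nondecreasing, $U_m\le m\bar u$, and
$$
F_N(u)\ge(\bar u-u_1)+\Big\{1+N\bar u+\sum_{m=1}^N(1-m\bar u)_+\Big\}. \tag{D.1}
$$
The expression in braces is nonincreasing in $\bar u$ on $[0,1/N]$, and strictly decreasing there if $N\ge2$. On $[1/N,1]$ it equals $2+\varphi_{N-1}(\bar u)$. ∎

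### D.1 Proof of Theorem 1

Write $\bar\varepsilon=\varepsilon^v$, so that $0<v\le1$.

**Step 1: splitting the nodes into groups.** Call $0,t_1^*,\dots,t_k^*,1$ the *anchors*. Strictly between each two consecutive anchors, fix $K+1$ disjoint closed intervals of positive length. At least one contains no node, and we choose the first such interval.

The chosen intervals split the nodes into $k+2$ groups, one for each anchor. Take smooth cutoffs $\chi_l$ for the groups that vary, within $[0,1]$, only on the chosen intervals. Finitely many cutoffs occur, so Lemma 2(b) gives, on $B(\varepsilon)$,
$$
\|\chi_l(\mu-\mu^*)\|_*\lesssim\varepsilon,\qquad l=0,\dots,k+1. \tag{D.2}
$$
For small $\varepsilon$, each of the $k$ interior groups must contain a node. In particular, if $K<k$, then $V_K(\varepsilon)=0$ and $Z_K=O_p(n^{-A})$ for every $A$.

Call an interior group *pinned* if one of its nodes equals its anchor. For any group, let $N$ be the number of its nodes that differ from its anchor. These nodes and the anchor form $N+1$ points, with sorted gaps $g_1\ge\dots\ge g_N$. Define $u_m$ by $\varepsilon^{u_m}=\max(g_m,\varepsilon)$.

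**Step 2: the volume of the levels.** Fix the nodes and a bound $|\theta|\le M$ with $M\ge1$. The map $\theta\mapsto(a_0,\dots,a_K)$ preserves volume, and $a_{K+1}=-(a_0+\dots+a_K)$. Let $a_{K+1}$ vary within $\varepsilon$ of this value. This multiplies the volume by $2\varepsilon$ and preserves (D.2). The enlarged set lies in a product of sets $E_l$, one for each group, defined by (D.2) and $|a_j|\lesssim M$.

For an end group or a pinned group, a translate of $E_l$ lies in an $O(M)$ multiple of the set in Lemma 3. For an unpinned interior group, the same is true of the cone
$$
\{(za,\,-za_l^*):a\in E_l,\ 0\le z\le1\},
$$
whose volume is $|a_l^*|\operatorname{vol}(E_l)/(N+1)$. In all cases,
$$
\operatorname{vol}(E_l)\lesssim M^C\varepsilon^{F_N(u)-U_N}.
$$
The exponential tail of the slab absorbs $M^C$ when we sum over dyadic $M$. Integration over $\sigma$ contributes a factor $\varepsilon$, which cancels the factor $1/\varepsilon$ that undoes the enlargement.

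**Step 3: the probability of the nodes.** Classify the configurations by the chosen intervals, the sizes and types of the groups, the rank of each anchor within its group, and the dyadic size of $\max(g,\varepsilon)$ for each gap $g$. There are $O(\log^K(1/\varepsilon))$ classes.

Within a class, the gaps determine the nodes. Each group contributes a factor $O(\varepsilon^{U_N})$ to the probability of the class. A pinned group contributes a further factor $O(1/p)=O(\varepsilon^v)$.

Define the *cost* of a group as $F_N(u)$, plus $v$ if the group is pinned. By Step 2, a class contributes at most a constant times $\varepsilon^{\text{total cost}}$ to $V_K(\varepsilon)$.

**Step 4: the upper bound in (i).** Here $v>c(1)$, because $\kappa>\kappa_0$. Define the *excess* of a group as its cost minus $1$ for an end group, and its cost minus $1+v$ for an interior group. Define its *surplus* $r_l$ as $N-1$ for an unpinned interior group and $N$ otherwise. The surpluses sum to $K-k$.

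Lemma 6 gives the following bounds.

- An unpinned interior group has excess at least $c(r_l)+1-v$.
- An end or pinned group with $N=0$ has excess zero.
- An end or pinned group with $N\ge1$ has excess at least
$$
1+c(N-1)\ge c(r_l)+1-c(1)>c(r_l)+1-v. \tag{D.3}
$$

All excesses are nonnegative. If $K=k+r$ with $r\ge1$, subadditivity shows that they sum to at least $c(r)+1-v$. Hence
$$
V_k(\varepsilon)\lesssim\varepsilon^{k+2}\bar\varepsilon^{\,k}\log^k(1/\varepsilon),\qquad
V_{k+r}(\varepsilon)\lesssim\varepsilon^{k+3+c(r)}\bar\varepsilon^{\,k-1}\log^{k+r}(1/\varepsilon). \tag{D.4}
$$
The first bound does not use $v>c(1)$, so it holds for all $p$.

**Step 5: the lower bound in (i).** Lemma 4 matches the first bound in (D.4). The function $\varphi_r$ decreases on $(0,1/(r+1)]$ and increases on $[1/2,1]$. It therefore has a constrained minimizer $u$ with $1/(r+1)\le u\le2\kappa_0$.

For this $u$ we have $p\varepsilon^u\to\infty$, so Lemma 5 matches the second bound in (D.4). Lemma 1 now gives $\mathrm{BF}_r\doteq\varepsilon^{c(r)}\varepsilon/\bar\varepsilon$ at $\varepsilon=n^{-1/2}$, which is part (i).

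**Step 6: part (ii).** Now $K=k+1$ and $\varepsilon p^{\min(\alpha,2)}\to0$. Each interior group has at most two nodes.

Suppose that one of these groups is unpinned. Apply Lemma 2(a) to (D.2) with the monic polynomial that vanishes at its nodes. This gives $1\lesssim\varepsilon p^2$. If $\alpha<\infty$, Lemma 2(c) also gives $1\lesssim\varepsilon p^\alpha$. This is a contradiction, so all interior groups are pinned.

Let the extra node be at distance $j/p$ from its anchor. Testing (D.2) against the linear function that vanishes at the anchor shows that its jump size is $O(\varepsilon p/j)$. Step 2 and the order of the slab then give
$$
V_{k+1}(\varepsilon)\lesssim\varepsilon^{k+2}p^{-k-1}\sum_{j=1}^p(\varepsilon p/j)^{q+1}
\lesssim\varepsilon^{k+2}p^{-k}\,\varepsilon(\varepsilon p)^q\log p .
$$

Conversely, put nodes at all true jumps and at $t_1^*+1/p$. Let the level of the narrow block exceed $\theta_1^*$ by an amount in $[\varepsilon p/2,\varepsilon p]$. Take the other levels and $\sigma$ within $\varepsilon$ of their true values. Then $\|\beta-\beta^*\|_{L^1}\lesssim\varepsilon$, and this set has prior mass $\gtrsim\varepsilon^{k+2}p^{-k-1}(\varepsilon p)^{q+1}$. Dividing by $V_k$ and applying Lemma 1 proves part (ii). ∎

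### D.2 Proofs of Corollary 1 and Proposition 1

For Corollary 1, choose $u$ with $1/\alpha<u<\min(1,2\kappa)$ and take $r+1\ge1/u$. Put $K=k+r$, $\varepsilon=c_0(n\log n)^{-1/2}$ with $c_0$ small, and $h=\varepsilon^u$.

The integrated likelihood ratios of the fusion models with $K$ jumps sum to $\binom{p-1}{K}Z_K$. By Lemma 1(a) and (C.2),
$$
\binom{p-1}{K}Z_K\succeq(ph)^{r+1}\varepsilon^{k+2+1/u}.
$$
The quantity $ph$ exceeds a positive power of $n$, and the exponent of $\varepsilon$ does not depend on $r$. For a large fixed $r$, the sum therefore tends to infinity in probability. The integrated likelihood ratio of the true model has expectation one, so it is $O_p(1)$. ∎

For Proposition 1, apply Lemma 5 with $u=\{2(b+1)r\}^{-1/2}$, which lies in $[1/r,1)$. Since $\sum_{m\ge1}(1-mu)_+\le1/(2u)$,
$$
bru+\varphi_r(u)\le(b+1)ru+\frac1{2u}=\sqrt{2(b+1)r}.
$$
The location prior has bounded density, so the first bound in (D.4) still holds. Lemma 1 completes the proof. ∎

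### D.3 Proof of Theorem 2

We first prove an upper bound for $\gamma\ge1$, every $p$, and $K=k+r$ with $r\ge0$. Put $\zeta=\min\{q,(\gamma-1)/2\}$. Since $\Delta\le1$, the prior density on $B(\varepsilon)$, relative to uniform nodes and Lebesgue measure, is at most a constant times
$$
\Big(\Delta(t)^2\prod_{j=1}^K|a_j|\Big)^{\zeta}\,\Delta(t). \tag{D.5}
$$
By Lemma 2(a), each moment of $\mu$ is within $O(\varepsilon)$ of the same moment of $\mu^*$. We use this in three ways.

*The first factor of (D.5).* The matrix in (3.2) is within $O(\varepsilon)$ of a fixed matrix of rank $k$. Its determinant is therefore $O(\varepsilon^r)$. By (3.2), $\Delta^2\prod|a_j|\lesssim\varepsilon^r$.

*The levels.* For fixed nodes, the linear map $\theta\mapsto(\int t^m\,d\mu)_{m=1}^{K+1}$ has determinant $\pm\Delta(t)$. Hence $\Delta(t)$ times the volume of the permitted levels is $O(\varepsilon^{K+1})$.

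*The nodes.* For $1\le l\le k$, integrate the polynomial $t(1-t)\prod_j(t-t_j)\prod_{l'\ne l}(t-t_{l'}^*)$ against $\mu-\mu^*$. Only the atom at $t_l^*$ can contribute, so
$$
\prod_{j=1}^K|t_j-t_l^*|\lesssim\varepsilon. \tag{D.6}
$$
Assign each node to its nearest true jump. Nodes assigned elsewhere are at distance $\gtrsim1$ from $t_l^*$, so (D.6) gives $k$ constraints on disjoint sets of nodes.

Up to a constant factor we may treat the nodes as independent and uniform. Each constraint then has probability $O(1/p+\varepsilon\log^K(1/\varepsilon))$. The first term accounts for a node equal to $t_l^*$. The second follows by summing over the dyadic sizes of the nonzero distances, truncated below at $\varepsilon$.

Combining the three bounds and integrating over $\sigma$, we obtain
$$
V_{k+r}(\varepsilon)\lesssim\varepsilon^{k+2+(\zeta+1)r}\,\bar\varepsilon^{\,k}\log^C(1/\varepsilon). \tag{D.7}
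$$

If $\gamma\ge2q+1$, then $\zeta=q$ and Lemma 4 matches (D.7), both for $r=0$ and for $r\ge1$. Lemma 1 gives part (i).

For part (ii), Lemma 4 and (D.4) determine $V_k$ for every $\gamma\ge0$. Since $\alpha\ge r+1$, we may apply Lemma 5 with $u=1/(r+1)$. Then
$$
\varphi_r(u)=\frac r2,\qquad h^{\gamma r(r+1)/2}=\varepsilon^{\gamma r/2},
$$
which gives the stated lower bound. If $1\le\gamma<2q+1$, then $\zeta+1=(\gamma+1)/2$, and (D.7) gives the matching upper bound. ∎

### D.4 Proof of Theorem 3

Take $\varepsilon=\varepsilon_n$ from Lemma 1(b), with $A$ large. By that lemma, a set $D_n$ has vanishing posterior probability if
$$
\Pi_K(D_n\cap B(\varepsilon))=o\big(V_K(n^{-1/2})\big).
$$

(i) Here $v=1$. We identify when the total excess in Appendix D.1 equals its minimum $c(r)$.

By (D.3), end groups and pinned groups then have no surplus. The assumption on $r$ excludes $r=2$. For $r\ge3$,
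$$
c(r)\le\varphi_r(1/3)=\frac{r+1}3<r\,c(1).
$$
Thus the concave function $c$ is not linear on $[0,r]$, and splitting $r$ between several groups strictly increases the excess. One unpinned interior group must therefore contain $r+1$ nodes. The same conclusion is immediate for $r=1$.

Equality in Lemma 6 for this group requires, by (D.1), that $u_1=\bar u$ and that $\bar u$ minimize $\varphi_r$. By the assumption on $r$, the minimizer is unique. Hence $u_1=\dots=u_{r+1}=1/d_r$.

The total cost is continuous on a finite union of compact sets. Consequently, for each $\delta'>0$, all configurations other than those of this form with $\max_m|u_m-1/d_r|\le\delta'$ have a volume that is smaller by a positive power of $\varepsilon$. They are negligible. The set $\{|\theta|>\varepsilon^{-\delta'}\}$ is also negligible, by the tail of the slab. This proves the statement about the nodes.

On the remaining set, $\beta$ is constant within distance $\varepsilon^{1/d_r+\delta'}$ of a true jump, so
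$$
\|\beta-\beta^*\|_{L^1}\gtrsim\varepsilon^{1/d_r+\delta'}.
$$
For the reverse bound, test (D.2) against constant and linear functions. The total mass of each group is within $O(\varepsilon)$ of the true mass, and a node that is alone in its group is within $O(\varepsilon)$ of its anchor. Thus $|\beta-\beta^*|\lesssim\varepsilon$ outside a set of length $O(\varepsilon^{1/d_r-\delta'})$, and
$$
\|\beta-\beta^*\|_{L^1}\lesssim\varepsilon^{1/d_r-2\delta'}.
$$
Taking $\delta'$ small proves part (i).

(ii) Now $\zeta=q$, and (D.5) holds with the additional factor $\Delta^{\gamma-2q-1}$. Put $\tau=(\log n)^{-C_1}$. On $\{\Delta\le\tau\}$, the bound (D.7) improves by the factor $\tau^{\gamma-2q-1}$. By Lemma 4, this set is negligible when $C_1$ is large.

On its complement, all gaps exceed $\tau$. By (D.6), each true jump is then within $O(\varepsilon\tau^{-K})$ of a node. Move each true jump to that node, and call the result $\beta^\circ$, with derivative $\mu^\circ$. Then
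$$
\|\beta^\circ-\beta^*\|_{L^1}\lesssim\varepsilon\tau^{-K},\qquad \|\mu-\mu^\circ\|_*\lesssim\varepsilon\tau^{-K}.
$$
The measure $\mu-\mu^\circ$ is supported on $t_0,\dots,t_{K+1}$. Lemma 2(a), applied to the Lagrange polynomials of these points, bounds each of its atoms by $O(\varepsilon\tau^{-2K-1})$. Therefore $\|\beta-\beta^*\|_{L^1}\lesssim\varepsilon\tau^{-2K-1}$, which proves part (ii). ∎
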